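# Profiling Network Agents with Small Voting Margins: A Fifth-Root Law, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

***Abstract*—A network has $N$ agents that act independently given a hidden state with $K$ values. Each agent is more likely to vote for the true state than for any other, by a margin $\gamma$. Plurality voting followed by counting estimates the agents' behaviors when $N\gamma^2$ is large. How long must the network be observed when $N\gamma^2$ is small? We show that the answer is governed by $Q=\min\{K,\,1+(N\gamma^2)^{-1/5}\}$. For equiprobable states, $K$ possible actions and $Q\ge9$, the worst-case observation time needed for a small fixed accuracy is at least $2^{Q/2}/9$, and it is infinite if $N\le(Q-1)/2$. It is at most $\exp(CQ\ln^6(4K/\gamma))$ if $N\ge CQ\ln^6(4K/\gamma)$, where $C$ is an absolute constant. The agents may all be different, and their confusion matrices may be singular. The upper bound is statistical: the estimator that attains it is not computationally efficient.**

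## I. Introduction

In social sensing and crowdsourcing, an analyzer records the actions of $N$ agents at $T$ time instants, without seeing the state to which they react. The task is to *profile* the agents, that is, to estimate the distribution of each agent's action under each state. The analyzer has two resources, agents and time, and needs to know how one can be exchanged for the other.

The model goes back to Dawid and Skene [1]; see [2] for social sensing. We use the formulation of Marano and Willett [3], whose only structural assumption is that the true state is every agent's most likely vote. They guess the state by plurality, count actions, and study the limits of large $N$ and $T$. With $K$ states and margin $\gamma$, the plurality guess errs with probability at most $Ke^{-N\gamma^2/2}$. When $N\gamma^2$ is small, the guess can be almost uninformative, and the resulting bias does not vanish with $T$. This paper determines what any estimator can achieve in that regime.

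Spectral and co-occurrence methods [4], [5] need rank conditions that a margin does not imply. Without them, $2K-1$ separated agents identify the model [6], [7], and [8] gives finer algebraic criteria. The closest quantitative result is that of Gordon *et al.* [9]. It learns a mixture of $K$ product distributions from $(1/\zeta)^{O(K)}$ samples, given $2K-1$ variables with $\zeta$-separated means. That bound is exponential in $K$ and does not improve as variables are added. Lower bounds exponential in $K$ appear in [9], [10], and sharp rates for mixtures with a fixed number of components in [11], [12].

We show that under a voting margin the exponential growth in $K$ stops at $K\approx(N\gamma^2)^{-1/5}$. Beyond that point, and given slightly more than $\gamma^{-1/3}$ agents, the logarithm of the required observation time is $(N\gamma^2)^{-1/5}$, up to a power of $\ln(4K/\gamma)$. The result covers networks with far fewer agents than states.

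The upper bound adapts several ideas from other fields. One is a double-commutator sum rule, of the kind used in spectral theory [13]. Another is Petridis' proof of Plünnecke's inequality [14], extended to subspaces in [15], of which we prove a log-determinant version. Its key step is a form of data processing for the conditional min-entropy [16]. We also use a regularized form of Forster's scaling [17]. The lower bound uses moment matching, as do [10], [12].

Section II describes the model and Sect. III states the results. Section IV presents the hardest networks, and Sect. V is a summary. All proofs are in Appendix A.

## II. Problem Setting

The states $H_1,\dots,H_T$ are independent, with a common unknown distribution $\pi$ on $\mathcal H=\{1,\dots,K\}$, $K\ge2$. At time $t$, agent $i\in\{1,\dots,N\}$ takes an action $X_{i,t}$ in a finite set $\mathcal X$. Different times are independent. At a given time the actions are conditionally independent given the state, with unknown probability mass functions (PMFs), or *profiles*,

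$$p_{i,h}(x):=\mathbb P(X_{i,t}=x\mid H_t=h).$$

The analyzer therefore sees $T$ independent samples from

$$\mathsf P(x_1,\dots,x_N)=\sum_{h\in\mathcal H}\pi_h\prod_{i=1}^Np_{i,h}(x_i).\tag{1}$$

As in [3], a partition $\{\mathcal X_j\}_{j\in\mathcal H}$ of $\mathcal X$ is known. An action in $\mathcal X_j$ is a *vote* for $j$, and $a_{i,h}(j):=p_{i,h}(\mathcal X_j)$. The network has *margin* $\gamma\in(0,1]$ if

$$a_{i,h}(h)\ge a_{i,h}(j)+\gamma\qquad\text{for all } i \text{ and all } j\ne h.\tag{2}$$

This is the assumption of [3], with the size of the gap made explicit. Zero probabilities are allowed.

Let TV denote total variation distance. To summarize the results, consider the networks of margin $\gamma$ with $\mathcal X=\mathcal H$, $\mathcal X_j=\{j\}$ and uniform $\pi$. Define $T^*(K,N,\gamma)$ as the least $T$ for which some estimator satisfies, on all these networks,

$$\mathbb P\Big(\max_{i,h}\mathrm{TV}(\hat p_{i,h},p_{i,h})\le\tfrac1{20}\Big)\ge\tfrac23 .$$

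If there is no such $T$, then $T^*=\infty$.

## III. The Trade-off Between Agents and Time

Let $\mathcal I(\cdot)$ be the indicator function, and let $\mathbb E_g$ denote expectation given that the state is $g$. We set

$$Q:=\min\{K,\ 1+(N\gamma^2)^{-1/5}\},\qquad \Lambda:=4K/\gamma,\qquad\lambda:=\ln\Lambda .$$

The constants $C_1,C_2,C_3$ below are absolute.

*Theorem 1:* Consider a network of margin $\gamma$ with $N\ge C_1\lambda^6Q$. For every state $h$ there is a function $u_h$ of the $N$ votes cast at one time instant, depending on the network, such that

$$\mathbb E_g[u_h]=\mathcal I(g=h)\quad\text{for all }g\in\mathcal H,\qquad |u_h|\le e^{C_1\lambda^6Q}.\tag{3}$$

□

*Theorem 2:* Suppose $N\ge C_2\lambda^6Q$. There is an estimator, requiring knowledge only of $\gamma$ and of the partition, such that for every network of margin $\gamma$ and every $T$,

$$\mathbb E\Big[\max_{i,h}\ \pi_h\,\mathrm{TV}(\hat p_{i,h},p_{i,h})\Big]\le e^{C_2\lambda^6Q}\sqrt{\frac{N|\mathcal X|\ln(N|\mathcal X|T)}{T}} .\tag{4}$$

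□

*Theorem 3:* Suppose $Q\ge9$. Then $T^*\ge2^{Q/2}/9$. If in addition $N\le(Q-1)/2$, then $T^*=\infty$. □

### A. Discussion

If $Q\ge9$, then $N\le\gamma^{-2}$, so the factors $N$ and $K$ in (4) can be absorbed in the exponential. Theorems 2 and 3, with Markov's inequality, give the main result:

$$\tfrac19\,2^{Q/2}\ \le\ T^*\ \le\ e^{C_3\lambda^6Q}\qquad\text{if } Q\ge9\text{ and } N\ge C_2\lambda^6Q.\tag{5}$$

To read off the exponents, let $K=\lceil\gamma^{-\alpha}\rceil$ and $N=\lceil\gamma^{-\nu}\rceil$, with $\alpha>0$ and $0<\nu<2$ fixed, and let $\gamma\to0$. Then

$$\begin{aligned}
&T^*=\infty\ \text{ for small }\gamma, &&\text{if }\nu<\min\{\alpha,1/3\},\\
&\ln T^*=\gamma^{-\min\{\alpha,\,(2-\nu)/5\}+o(1)}, &&\text{if }\nu>\min\{\alpha,1/3\}.
\end{aligned}$$

With many states, the exponent of $\ln T^*$ falls linearly from $1/3$ to $0$ as $N$ grows from $\gamma^{-1/3}$ to the voting threshold $\gamma^{-2}$.

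Theorem 1 is the core of the upper bound. The estimator of [3] weights each time instant by the indicator that $h$ wins the plurality vote, and this weight is biased. Theorem 1 provides an exactly unbiased signed weight and controls its size. Theorem 2 shows that the analyzer does not need to know these weights.

The exponent $1/5$ comes from a balance. Suppose that weights of size $e^L$ are affordable. Likelihood-ratio tests reject, with error $e^{-L}$, every state whose Hellinger distance from $h$ is much more than $\rho=\sqrt{L/N}$ per agent. The remaining states must be cancelled by interpolation. We prove that this takes about $(\rho/\gamma)^{1/3}$ votes, with only logarithmic dependence on the number of states, and that each vote multiplies the weight by a polynomial factor. Solving $L=(\sqrt{L/N}/\gamma)^{1/3}$ gives $L=(N\gamma^2)^{-1/5}$.

## IV. An Explicit Example

Let $k$ be even, with $8\le k\le K$ and $b:=\gamma k^3/4\le1$. Place the votes $1,\dots,k$ on a circle of length $k$. We define two networks with uniform $\pi$. State $h\le k$ sits at position $z=h+\frac14$ in the first, and at $z=h-\frac14$ in the second. Given the position $z$, each of the agents $1,\dots,N-1$ votes for $j\le k$ with probability

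$$\frac1k\Big(1+b\cos\frac{2\pi(z-j)}k\Big).\tag{6}$$

Agent $N$ is more accurate. It votes for $j\le k$ with probability $f(z-j)$, where

$$f(s)=\frac{2\sin^2(\pi s/2)}{k^2\sin^2(\pi s/k)}.\tag{7}$$

This is a scaled Fejér kernel: a trigonometric polynomial in $2\pi s/k$ of degree $k/2-1$, with constant term $1/k$. Its values at the $k$ votes therefore sum to one. Under a state $h>k$, all agents vote for $h$.

The proof of Theorem 3 shows that, if $N\gamma^2k^5\le1$, both networks have margin $\gamma$ and their laws (1) are within $2^{-k/2}$ in total variation. Yet the profiles of agent $N$ differ by at least $0.15$.

For instance, take $K=k=100$, $\gamma=10^{-7}$ and $N=10^4$. Profiling agent $N$ then needs at least $2^{50}/3>10^{14}$ observations. Halving the exponent in this bound takes $32$ times as many agents.

## V. Summary

Under a voting margin alone, the worst-case time needed to profile the agents is exponential in $Q=\min\{K,1+(N\gamma^2)^{-1/5}\}$, in the sense and under the conditions of (5). Profiling is impossible in the worst case with fewer than about $Q/2$ agents, and possible with a polylogarithmic factor more than $Q$.

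Two questions are left open. The bounds on $\ln T^*$ differ by a factor of order $\lambda^6$, so they are informative only when $Q$ is large compared with a power of $\ln(4K/\gamma)$. Also, the estimator of Theorem 2 searches over a net of models, and we do not know whether a computationally simple rule attains the same law.

## Appendix A: Proofs

The letter $C$ denotes absolute constants that may change from line to line. Note that $\Lambda\ge8$ and $\lambda>2$. Vector norms are Euclidean, and matrix norms are spectral unless marked $F$ (Frobenius).

### Proof of Theorem 1

A *statistic* is a real function of votes, and its *mean* is the function $g\mapsto\mathbb E_g[\cdot]$. Means multiply when the statistics use disjoint sets of votes. We need three elementary constructions. Products of the first kind are standard; see [6], [9].

**(P1) Separators.** Consider one vote $V$ with conditional PMFs $a_g$. For $g\ne h$, let

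$$s_{h,g}(V)=\frac{\mathcal I(V=h)-\mathcal I(V=g)+a_g(g)-a_g(h)}{a_h(h)-a_h(g)+a_g(g)-a_g(h)} .$$

Its mean is $1$ at $h$ and $0$ at $g$. By (2), $|s_{h,g}|\le1/\gamma$.

**(P2) Correction.** Suppose the functions $P_h$, $h\in E$, satisfy $P_h(h)=1$ and $\sum_{g\in E\setminus\{h\}}|P_h(g)|\le\frac12$. By the Neumann series, the inverse of the matrix $[P_h(g)]$ has absolute row sums at most $2$. So each point indicator on $E$ is a combination of the $P_h$ whose absolute coefficients sum to at most $2$.

**(P3) Adding a state.** Suppose the statistics $\phi_g$, $g\in E$, are bounded by $B\ge1$, and their means on $E$ are the point indicators. Let $h\notin E$, and let $V$ be a further vote. Then $1-\sum_{g\in E}\phi_g\,s_{g,h}(V)$ has mean $1$ at $h$ and $0$ on $E$. It is bounded by $\Lambda B$.

#### Step 1: Independent copies of one agent

Fix an agent and drop its index. A function on the states has *order* $D$ if it is the mean of a statistic of $D$ conditionally independent copies of this agent's vote, bounded by $\Lambda^D$. Order $D$ implies every larger order, and orders add under products. A linear combination whose absolute coefficients sum to at most $\Lambda$ raises the order by at most one.

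A set $E\subseteq\mathcal H$ is *$D$-resolvable* if every point indicator on $E$ is the restriction of a function of order $D$. By (P1), $E$ is always $|E|$-resolvable. By (P3) and multiplication,

$$\text{a disjoint union of $s$ sets, each $D$-resolvable, is $s(D+1)$-resolvable.}\tag{8}$$

*Lemma 1:* Let $q$ be a PMF on $\mathcal H$ and let $\theta\ge\gamma$. If $|a_g(j)-q(j)|\le\theta$ for all $g,j\in E$, then $E$ is $D$-resolvable with $D\le C\lambda\sqrt{\theta/\gamma}$.

*Proof:* We may assume $\theta\le1$. Set

$$r=1-\tfrac14\sqrt{\gamma/\theta},\qquad n=1+\big\lceil8\lambda\sqrt{\theta/\gamma}\,\big\rceil,\qquad\delta=\Lambda^{-8}.$$

Then $r^{2(n-1)}\le\Lambda^{-4}$ and $n+1\le3+\lambda\Lambda\le\Lambda^2$.

We show that for every $c\in\mathbb R^E$ with $\sum_g|c_g|=1$, some $P$ of order $18n$ has $\sum_gc_gP(g)\ge1$. The restrictions to $E$ of the functions of that order form a compact convex set. By the separation theorem this set then contains $[-1,1]^E$, which proves the lemma.

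Write $c_g=\sigma_gv_g^2$ with $\sigma_g=\pm1$, so that $\|v\|=1$. For $j\in E$, let $F_j$ be the diagonal matrix with entries $a_g(j)-q(j)$, $g\in E$. Thus $\|F_j\|\le\theta$.

*Nested subspaces.* Let $U_0=\operatorname{span}\{v\}$, and let $\Pi_l$ be the orthogonal projector onto $U_l$. Given $U_l$, consider the linear map

$$(y_j)_{j\in E}\ \mapsto\ (I-\Pi_l)\sum_jF_jy_j,\qquad y_j\in U_l .$$

Form $U_{l+1}$ by adding to $U_l$ the left singular vectors of this map whose singular values exceed $\delta$. Then

$$\|(I-\Pi_{l+1})F_j\Pi_l\|\le\delta\qquad\text{for all }j\in E.\tag{9}$$

Every $y\in U_{l+1}$ with $\|y\|\le1$ can be written as $y_0+\sum_jF_jy_j$, with $y_0,y_j\in U_l$, $\|y_j\|\le1/\delta$ and $\|y_0\|\le1+K/\delta$. Multiplication by $F_j$ is realized by the statistic $\mathcal I(V=j)-q(j)$ of one more vote, and $1+2K/\delta\le\Lambda^9$. By induction, every $y\in U_l$ with $\|y\|\le1$ has the form $y_g=v_gP(g)$, with $P$ of order $9l$.

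*A double commutator.* Let $\Delta_0=\Pi_0$, let $\Delta_l=\Pi_l-\Pi_{l-1}$ for $0<l<n$, and let $\Delta_n=I-\Pi_{n-1}$. These are mutually orthogonal projectors with sum $I$. Put

$$\Phi=\sum_{l=0}^{n}\varphi_l\Delta_l,\qquad \varphi_l=r^l\ \ (l<n),\qquad\varphi_n=0,$$

$$M_h=\Phi^2F_h-2\Phi F_h\Phi+F_h\Phi^2=\sum_{l,l'}(\varphi_l-\varphi_{l'})^2\Delta_lF_h\Delta_{l'} .$$

The first expression gives $(M_h)_{hh}=2\sum_g(\Phi_{hg})^2\,(a_h(h)-a_g(h))$. Sum over $h$, and exchange $g$ and $h$ in the second term. Since $\Phi$ is symmetric, (2) yields

$$\sum_h(M_h)_{hh}=2\sum_{h,g}(\Phi_{hg})^2\big(a_h(h)-a_h(g)\big)\ge2\gamma\sum_{g\ne h}(\Phi_{hg})^2 .\tag{10}$$

We now bound $(M_h)_{hh}$ using the second expression.

- For $l+1<n$, we have $(\varphi_l-\varphi_{l+1})^2=\varphi_l\varphi_{l+1}(1-r)^2/r$. By Cauchy–Schwarz, these adjacent pairs contribute at most $2\theta\frac{(1-r)^2}{r}\|\Phi e_h\|^2\le\frac\gamma4\|\Phi e_h\|^2$, where $e_h$ is the coordinate vector.
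- The pair $\{n-1,n\}$ contributes at most $2r^{2(n-1)}\le2\Lambda^{-4}$.
- By (9), the pairs with $|l-l'|\ge2$ contribute at most $(n+1)^2\delta\le\Lambda^{-4}$.

Since $3K\Lambda^{-4}\le\gamma/4$ and $\|\Phi\|_F\ge1$, the left side of (10) is at most $\frac\gamma2\|\Phi\|_F^2$. Hence $\sum_{g\ne h}(\Phi_{hg})^2\le\frac14\|\Phi\|_F^2$.

*Conclusion.* Each column of $\Phi$ lies in $U_{n-1}$ and has norm at most $1$. So $\Phi_{gh}=v_gP_h(g)$, with $P_h$ of order $9(n-1)$. The function $P=2\sum_h\sigma_hP_h^2$ has order $18n$, and

$$\sum_gc_gP(g)=2\sum_{g,h}\sigma_g\sigma_h(\Phi_{gh})^2\ge2\Big(\|\Phi\|_F^2-2\sum_{g\ne h}(\Phi_{gh})^2\Big)\ge1 .$$

□

*Lemma 2:* Let $q$ be a PMF on $\mathcal H$ and let $\rho\ge\gamma$. If $\|\sqrt{a_g}-\sqrt q\|\le\rho$ for all $g\in E$, then $E$ is $D$-resolvable with $D\le C\lambda^2(\rho/\gamma)^{1/3}$.

*Proof:* We may assume $\rho\le\sqrt2$. Let $R=\lceil(\rho/\gamma)^{1/3}\rceil$ and $\theta=14\rho/R$, so that $\gamma\le\theta\le14R^2\gamma$. Let $m=|E|$. If $m\le R$, then $E$ is $R$-resolvable.

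Suppose $m>R$. Let $J$ be the set of $j\in E$ such that

$$q(j)\le\frac4m\qquad\text{and}\qquad\sum_{g\in E}\big(\sqrt{a_g(j)}-\sqrt{q(j)}\big)^2\le4\rho^2 .$$

By Markov's inequality each condition fails for at most $m/4$ indices, so $|J|\ge m/2$.

For $j\in J$, call $g\in E$ *exceptional for $j$* if $|\sqrt{a_g(j)}-\sqrt{q(j)}|>2\rho/\sqrt R$. At most $R$ states are exceptional for $j$. The others satisfy

$$|a_g(j)-q(j)|\le\frac{2\rho}{\sqrt R}\cdot\frac{2\rho+4}{\sqrt R}\le\theta .$$

Let $J_1$ be the set of $h\in J$ such that $|a_h(j)-q(j)|>2\theta$ for some $j\in J$. Lemma 1, with $2\theta$ in place of $\theta$, resolves $J\setminus J_1$ with order at most $C\lambda R$.

For $h\in J_1$, take such an index $j$ and consider

$$g\mapsto\Big(\frac{a_g(j)-q(j)}{a_h(j)-q(j)}\Big)^{\ell},\qquad \ell=\lceil(R+1)\log_2\Lambda\rceil .$$

Multiply this function by the means of $s_{h,g'}$, over all $g'\ne h$ exceptional for $j$. The product has order $\ell+R$. It equals $1$ at $h$ and vanishes at the other exceptional states. On the rest of $E$, its absolute value is at most $2^{-\ell}\Lambda^R\le1/(2K)$. By (P2), $J_1$ is also resolvable with order at most $C\lambda R$.

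Repeat the argument on $E\setminus J$. After at most $1+\log_2K$ rounds, $E$ is partitioned into at most $C\lambda$ sets, each resolvable with order at most $C\lambda R$. Now apply (8). □

#### Step 2: From copies to distinct agents

A real agent votes only once at each time, so the copies in Step 1 must be replaced by other agents. For a positive semidefinite matrix $Y\succeq0$ indexed by $E$, define

$$\Psi(Y)=\ln\det(I+Y),\qquad d(Y)=\operatorname{tr}\big[Y(I+Y)^{-1}\big].$$

The maps $Y\mapsto\ln(I+Y)$ and $Y\mapsto Y(I+Y)^{-1}$ preserve the order $\preceq$ [18]. The function $t\mapsto\Psi(e^tY)$ is convex, with derivative $d(Y)$ at $t=0$. We also use, for $y\ge0$ and $\beta>0$,

$$\ln(1+y)=\int_1^\infty\frac{y}{s+y}\frac{ds}s,\qquad\int_1^\infty\min\Big\{\beta,\frac ys\Big\}\frac{ds}s\le\beta\ln\Big(1+\frac{ey}\beta\Big).\tag{11}$$

The inequality holds because the second integral equals $y$ for $y\le\beta$, and $\beta\ln(ey/\beta)$ otherwise.

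For an agent with vote PMFs $a_g$, let $A_j$ be the diagonal matrix with entries $a_g(j)$, $g\in E$. Define

$$\Gamma Y=\sum_{j\in\mathcal H}A_jYA_j .$$

This is the entrywise product of $Y$ with the Gram matrix of the vectors $a_g$, so the maps $\Gamma$ of different agents commute. We have $\Gamma I\preceq I$. Since $\sum_jA_j=I$, Cauchy–Schwarz gives

$$Y\preceq K\,\Gamma Y\preceq\Lambda\,\Gamma Y .\tag{12}$$

The next lemma is the Plünnecke-type inequality.

*Lemma 3:* Let $\kappa\ge1$ and $Y\succeq0$. Let $Z$ minimize $\Psi(\Gamma Z)-\kappa\Psi(Z)$ subject to $0\preceq Z\preceq Y$. Then $\Psi(e^{-l}\Gamma^lZ)\le\kappa^l\Psi(Z)$ for all $l\ge0$.

*Proof:* For $W\succeq0$ and small $\epsilon>0$, the matrix $Z-\epsilon Z^{1/2}WZ^{1/2}$ is feasible. Differentiating at $\epsilon=0$, for all such $W$, gives

$$Z^{1/2}\,\Gamma\big((I+\Gamma Z)^{-1}\big)Z^{1/2}\preceq\kappa Z(I+Z)^{-1}\preceq\kappa I .$$

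For any $Z\succeq0$ and $B\succ0$, we have the equivalence

$$Z^{1/2}\,\Gamma(B^{-1})Z^{1/2}\preceq\kappa I\iff[A_jZA_{j'}]_{j,j'}\preceq\kappa\operatorname{diag}(B,\dots,B).\tag{13}$$

Indeed, stack the blocks $B^{-1/2}A_jZ^{1/2}$ into a matrix $S$. The two sides say that $S^{\top}S\preceq\kappa I$ and $SS^{\top}\preceq\kappa I$.

So the right side of (13) holds with $B=I+\Gamma Z$. Applying $\Gamma$ to every block preserves the inequality, because this operation is a sum of congruences. Moreover, $\Gamma(A_jZA_{j'})=A_j(\Gamma Z)A_{j'}$ and $\Gamma I\preceq I$. Writing $Z_l=\Gamma^lZ$, we find that both sides of (13) hold for $Z_l$ and $B=sI+Z_{l+1}$, for every $l\ge0$ and $s\ge1$.

The matrix $Z_l^{1/2}\,\Gamma(B^{-1})Z_l^{1/2}$ is therefore at most $\kappa I$. It is also at most $Z_l/s$. Taking its trace in an eigenbasis of $Z_l$ gives

$$\operatorname{tr}\big[Z_{l+1}(sI+Z_{l+1})^{-1}\big]\le\sum_{y}\min\{\kappa,y/s\},$$

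where $y$ runs over the eigenvalues of $Z_l$. Integrate against $ds/s$ over $s\ge e^{l+1}$. By (11), $\Psi(e^{-l-1}Z_{l+1})\le\kappa\Psi(e^{-l}Z_l)$. □

*Lemma 4:* Let $E_0\subseteq E$ be $D$-resolvable for the agent, with $D\ge1$. Let $Y\succeq0$ satisfy

$$[Y(I+Y)^{-1}]_{gg}\le\tfrac18\ \ \text{for all }g\in E,\qquad\sum_{g\in E\setminus E_0}[\ln(I+Y)]_{gg}\le\tfrac14\Psi(Y).\tag{14}$$

Then $\Psi(\Lambda^2\Gamma Y)\ge(1+\eta)\Psi(Y)$, where $\eta=1/(20D)$.

*Proof:* Write $\psi=\Psi(Y)$ and suppose that the conclusion fails, so that $\psi>0$. By (12), $\Psi(\Lambda Y)\le(1+\eta)\psi$. Convexity then gives $\lambda\,d(Y)\le\eta\psi$. Consequently, for $0\preceq Z\preceq Y$ and $t\ge0$,

$$\Psi(\Lambda^{-t}Z)\ge\Psi(Z)-t\lambda\,d(Z)\ge\Psi(Z)-t\eta\psi .\tag{15}$$

Take $Z$ from Lemma 3, with $\kappa=1+1/D$. By (12), (15) and minimality,

$$(1-\kappa)\Psi(Z)-\eta\psi\le\Psi(\Gamma Z)-\kappa\Psi(Z)\le\Psi(\Gamma Y)-\kappa\psi\le(1+\eta-\kappa)\psi .$$

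Thus $\Psi(Z)\ge(1-2\eta D)\psi$. For $Z'=\Lambda^{-6D}Z$, (15) now gives

$$\Psi(Z')\ge(1-8\eta D)\psi=0.6\,\psi .\tag{16}$$

Next we use resolvability. A statistic of $D$ votes bounded by $\Lambda^D$ has Euclidean norm at most $\Lambda^DK^{D/2}$. So for $c\in\mathbb R^{E_0}$ and $h\in E_0$,

$$|c_h|\le\Lambda^DK^{D/2}\Big\|\sum_{g\in E_0}c_g\,a_g^{\otimes D}\Big\| .$$

Hence the Gram matrix of the vectors $a_g^{\otimes D}$, $g\in E_0$, is at least $\Lambda^{-4D}I$. By the Schur product theorem, the $E_0\times E_0$ block of $\Gamma^DZ$ is at least $\Lambda^{-4D}\operatorname{diag}(Z_{gg})$.

Passing to a principal submatrix does not increase $\Psi$, and $8e\Lambda^{-6D}\le e^{-D}\Lambda^{-4D}$. Lemma 3 therefore yields

$$\sum_{g\in E_0}\ln(1+8eZ'_{gg})\le\Psi(e^{-D}\Gamma^DZ)\le e\psi .$$

For $s\ge1$, (14) and $Z'\preceq Y$ give $[Z'(sI+Z')^{-1}]_{gg}\le\min\{\frac18,Z'_{gg}/s\}$. By (11),

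$$[\ln(I+Z')]_{gg}\le\tfrac18\ln(1+8eZ'_{gg}).$$

Use this bound for $g\in E_0$. For the other states, use $Z'\preceq Y$ and the second part of (14). We obtain $\Psi(Z')\le(\frac e8+\frac14)\psi<0.59\,\psi$, which contradicts (16). □

*Lemma 5:* There is an absolute constant $C_0$ with the following property. Let $h\notin E$, $D\ge1$ and $N\ge C_0D\lambda^3$. Suppose that each agent $i$ has a $D$-resolvable set $E_i\subseteq E$, and that each $g\in E$ lies outside $E_i$ for at most $N/16$ agents. Then some statistic of the votes of at most $C_0D\lambda^3$ distinct agents, bounded by $\exp(C_0D\lambda^3)$, has mean $1$ at $h$ and $0$ on $E$.

*Proof:* We may assume $D\le K$ and $E\ne\emptyset$. Let $n=400D\lceil\lambda\rceil$ and $s=\lceil16\lambda\rceil$. Choose $C_0$ so that $s(n+2)\lambda\le C_0D\lambda^3$.

Draw $s$ disjoint committees of $n$ agents uniformly at random. Hoeffding's inequality holds for sampling without replacement [19]. It shows that a given $g$ lies outside $E_i$ for more than $n/8$ members of a given committee with probability at most $e^{-n/128}\le\Lambda^{-3}$. Since $Ks<\Lambda^3$, we can fix committees for which this never happens.

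*One committee resolves a sixteenth of the states.* Let $\mathcal S$ be a committee and let $m=|E|$. For weights $w\in(0,1]^E$, let $Y_*$ be the Gram matrix of the vectors

$$z_g=\Lambda^n\sqrt{w_g}\ \bigotimes_{i\in\mathcal S}a_{i,g},\qquad g\in E .$$

Choose $w$ to minimize $\Psi(Y_*)-\frac18\sum_g\ln w_g$. The minimum exists, because the objective diverges when a weight tends to zero. The derivative of $\Psi(Y_*)$ with respect to $\ln w_g$ is $[Y_*(I+Y_*)^{-1}]_{gg}$. Hence

$$[Y_*(I+Y_*)^{-1}]_{gg}\le\tfrac18,\qquad\text{with equality if }w_g<1 .\tag{17}$$

Suppose that some $w_g$ equals $1$. Let $Y_0=\sqrt w\,\sqrt w^{\top}$, so that $\Psi(Y_0)\ge\ln2$. Applying all the maps $\Lambda^2\Gamma_i$, $i\in\mathcal S$, to $Y_0$ in any order gives $Y_*$. By (12), every intermediate matrix $Y$ satisfies $Y\preceq Y_*$, and so satisfies the first condition in (14).

Each state lies outside $E_i$ for at most $n/8$ members. As long as at least $n/2$ members are unused, averaging shows that one of them satisfies the second condition in (14), with $E_0=E_i$. We can thus apply Lemma 4 $n/2$ times, which gives

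$$\Psi(Y_*)\ge\Big(1+\frac1{20D}\Big)^{n/2}\ln2\ge2^{10\lambda}\ln2\ge\Lambda^6 .$$

Hadamard's inequality, however, gives $\Psi(Y_*)\le K\ln(1+\Lambda^{2n})\le3Kn\lambda<\Lambda^6$. So all the weights are less than $1$, and (17) gives $d(Y_*)=m/8$.

Choose $E'\subseteq E$ to maximize the Gram determinant of $(4z_g)_{g\in E'}$, the empty determinant being $1$. Adding a vector multiplies a Gram determinant by its squared distance from the span. This has two consequences.

First, every $z_g$ is within distance $\frac14$ of the span of $\{z_{g'}:g'\in E'\}$. So $Y_*$ is a positive semidefinite matrix of rank $|E'|$ plus one of trace at most $m/16$. Therefore $m/8=d(Y_*)\le|E'|+m/16$, that is, $|E'|\ge m/16$.

Second, for $g\in E'$, the component $z_g^\perp$ of $z_g$ orthogonal to the other vectors of $E'$ has norm at least $\frac14$. Regard $\Lambda^n\sqrt{w_g}\,z_g^\perp/\|z_g^\perp\|^2$ as a statistic of the committee's votes. It is bounded by $4\Lambda^n$, and its mean on $E'$ is the indicator of $g$.

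By (P3), with one further agent, we obtain a statistic bounded by $\Lambda^{n+2}$ whose mean is $1$ at $h$ and $0$ on $E'$.

*Iteration.* Repeat on $E\setminus E'$, with the next committee and a new further agent taken from outside the committees. The hypotheses pass to subsets of $E$. Since $(15/16)^sK<1$, no state remains after $s$ rounds. The product of the resulting statistics uses at most $s(n+1)$ agents and is bounded by $\Lambda^{s(n+2)}$. □

#### Step 3: Discarding distant states

If $Q=K$, let $u_h$ be the product of the separators $s_{h,g}$, $g\ne h$, each taken from a different agent. It is bounded by $\gamma^{-(K-1)}$, and (3) follows.

Otherwise $Q=1+(N\gamma^2)^{-1/5}$. Let $L=C_1\lambda^6Q\le N$. Fix $h$, and set $\rho_i(g)=\|\sqrt{a_{i,g}}-\sqrt{a_{i,h}}\|$. Define

$$E=\Big\{g\ne h:\ \sum_i\rho_i(g)^2\le4L\Big\},\qquad\rho=\max\Big\{\gamma,\,8\sqrt{L/N}\Big\},\qquad E_i=\{g\in E:\rho_i(g)\le\rho\}.$$

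Each $g\in E$ lies outside $E_i$ for at most $4L/\rho^2\le N/16$ agents. Since $(N\gamma^2)^{-1/2}\le Q^{5/2}$, we have $\rho/\gamma\le8\sqrt{C_1}\,\lambda^3Q^3$. By Lemma 2, each $E_i$ is $D$-resolvable for agent $i$, with a common $D\le C\,C_1^{1/6}\lambda^3Q$.

Take $C_1$ large enough that $C_0D\lambda^3\le L/4$. Lemma 5 then gives a statistic $\phi$ of at most $L/4$ agents, bounded by $e^{L/4}$, with mean $1$ at $h$ and $0$ on $E$.

Call $g$ *distant* if $g\notin E\cup\{h\}$. Since $\rho_i(g)^2\le2$, the agents not used by $\phi$ satisfy $\sum_i\rho_i(g)^2\ge2L$ for each distant $g$. The Bhattacharyya coefficient between the laws of their votes under $g$ and under $h$ is thus

$$\prod_i\big(1-\rho_i(g)^2/2\big)\le e^{-L}.$$

Let $\chi$ be the indicator that their votes are at least as likely under $h$ as under every distant state. Each error probability of a pairwise likelihood comparison is at most the Bhattacharyya coefficient. Hence $\mathbb E_g[\chi]\le e^{-L}$ for distant $g$, and $\mathbb E_h[\chi]\ge1-Ke^{-L}\ge\frac12$.

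The statistic $\phi\chi/\mathbb E_h[\chi]$ is bounded by $2e^{L/4}$. Its mean is $1$ at $h$, and the absolute values of its means at the other states sum to at most $2Ke^{-3L/4}\le\frac12$. Construct such a statistic for every $h$ and apply (P2) on $\mathcal H$. This gives (3), with $|u_h|\le4e^{L/4}\le e^L$. □

### Proof of Theorem 2

We first prove an inverse inequality. Consider two networks of margin $\gamma$, with parameters $(\pi,p)$ and $(\pi',p')$ and laws $\mathsf P$ and $\mathsf P'$. Fix $i$ and $h$. Among the other agents, choose two disjoint groups of size $\lfloor(N-1)/2\rfloor\ge N/3$. The value of $Q$ for each group is at most twice that for the whole network, so Theorem 1 applies to each group if $C_2\ge6C_1$.

Let $u$ be the function $u_h$ for the first group in the first network. Now form a hybrid network, with the profiles of the first network under state $h$ and those of the second under all other states. Condition (2) concerns one state at a time, so the hybrid also has margin $\gamma$. Let $u'$ be the function $u_h$ for the second group in the hybrid.

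For $\mathcal B\subseteq\mathcal X$, consider

$$u\,u'\,\big(\mathcal I(X_{i,t}\in\mathcal B)-p'_{i,h}(\mathcal B)\big).$$

Under $\mathsf P$, its expectation is $\pi_h(p_{i,h}(\mathcal B)-p'_{i,h}(\mathcal B))$. Under $\mathsf P'$ it is zero, because $u'$ has mean zero at each $g\ne h$ and the last factor has mean zero at $h$. Therefore

$$\pi_h\,\mathrm{TV}(p_{i,h},p'_{i,h})\le2e^{4C_1\lambda^6Q}\,\mathrm{TV}(\mathsf P,\mathsf P').\tag{18}$$

It remains to estimate $\mathsf P$. Partition the cube containing the parameters $(\pi,p)$ into cells of side $1/(N|\mathcal X|T)$. From each cell that contains a network of margin $\gamma$, select one. This gives $M\le(N|\mathcal X|T)^{2NK|\mathcal X|}$ candidates, one of whose laws is within $1/T$ of $\mathsf P$ in total variation.

Given $M$ laws $\mathsf P_1,\dots,\mathsf P_M$ and $T$ independent samples from any law $\mathsf P$, Yatracos' minimum-distance rule [20, Ch. 6] selects a candidate $\hat{\mathsf P}$ with

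$$\mathbb E\big[\mathrm{TV}(\hat{\mathsf P},\mathsf P)\big]\le3\min_l\mathrm{TV}(\mathsf P_l,\mathsf P)+C\sqrt{\ln(2M)/T}.$$

Output the profiles of the selected network and apply (18). The constants and the factor $\sqrt K$ are absorbed by enlarging $C_2$, which proves (4). □

### Proof of Theorem 3

Let $k_0$ be the largest even integer not exceeding $Q-1$, and let $k=\min\{k_0,8N\}$. Then $8\le k\le K$ and $N\gamma^2k^5\le1$. In particular, $\gamma<0.01$ and $b^2=\gamma^2k^6/16\le k/(16N)\le\frac12$. The two networks of Sect. IV are therefore well defined.

*Margins.* The correct vote is at circular distance $\frac14$ from $z$, and all the others are at distance at least $\frac34$. The margin of (6) is

$$\frac bk\Big(\cos\frac{\pi}{2k}-\cos\frac{3\pi}{2k}\Big)=\frac{2b}k\sin\frac\pi k\,\sin\frac\pi{2k}>\frac{4b}{k^3}=\gamma .$$

For (7), note that $k\sin(\pi s/k)$ increases in both $k$ and $s$ for $0<s\le k/2$, and is at most $\pi s$. Since $k\ge8$, this gives

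$$f(\tfrac14)>0.47,\qquad0.30<f(\tfrac34)<0.32,\qquad f(s)<0.15\ \text{ for }\tfrac54\le|s|\le\tfrac k2 .$$

So agent $N$ also has margin greater than $\gamma$. Under state $1$, it votes for $2$ with probability $f(\frac34)$ in the first network and $f(\frac54)$ in the second. Its two profiles differ by more than $0.15$.

*Distance between the laws.* Expand the product of (6) over the first $N-1$ agents in powers of $b$. Consider the terms of degree at most $k/2$ in $b$. After multiplication by (7), they are trigonometric polynomials in $2\pi z/k$ of degree at most $k-1$. The average of such a polynomial over $k$ equally spaced positions does not depend on their offset. These terms are thus the same in both networks.

For fixed $z$ and independent uniform votes, the cosines in (6) are independent, with mean zero and variance $\frac12$. Relative to the uniform law, the sum of the remaining terms has mean square

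$$\sum_{l>k/2}\binom{N-1}l\Big(\frac{b^2}2\Big)^l\le\sum_{l>k/2}\Big(\frac{eNb^2}k\Big)^l\le\sum_{l>k/2}4^{-l}\le2^{-k}.$$

By Cauchy–Schwarz, their contribution to either law has $\ell^1$ norm at most $2^{-k/2}$. The states $h>k$ contribute equally to both laws. Hence $\mathrm{TV}(\mathsf P,\mathsf P')\le2^{-k/2}$, and $\mathsf P=\mathsf P'$ if $N-1\le k/2$.

*Conclusion.* If $k=8N$, or if $N\le(Q-1)/2$, then $N\le k/2$. The laws coincide, and $T^*=\infty$.

Otherwise $k=k_0>Q-3$. An estimator with accuracy $1/20$ and success probability $2/3$ distinguishes the two networks, which requires $T\cdot\mathrm{TV}(\mathsf P,\mathsf P')\ge\frac13$. Thus $T^*\ge2^{k/2}/3\ge2^{Q/2}/9$.

The same bounds hold if the profiles are required to be strictly positive, as in [3]. It suffices to replace each vote, independently and with a small probability, by a uniform one. This preserves the strict inequalities above and does not increase the distance between the laws. □

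## References

[1] A. P. Dawid and A. M. Skene, "Maximum likelihood estimation of observer error-rates using the EM algorithm," *Appl. Statist.*, vol. 28, no. 1, pp. 20–28, 1979.

[2] D. Wang, L. Kaplan, and T. Abdelzaher, "Maximum likelihood analysis of conflicting observations in social sensing," *ACM Trans. Sensor Networks*, vol. 10, no. 2, 2014.

[3] S. Marano and P. Willett, "A simple counting estimator of network agents' behaviors: Asymptotics," in *Proc. EUSIPCO*, 2016.

[4] Y. Zhang, X. Chen, D. Zhou, and M. I. Jordan, "Spectral methods meet EM: A provably optimal algorithm for crowdsourcing," *J. Mach. Learn. Res.*, vol. 17, 2016.

[5] S. Ibrahim, X. Fu, N. Kargas, and K. Huang, "Crowdsourcing via pairwise co-occurrences: Identifiability and algorithms," arXiv:1909.12325.

[6] B. Tahmasebi, S. A. Motahari, and M. A. Maddah-Ali, "On the identifiability of finite mixtures of finite product measures," arXiv:1807.05444.

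[7] C. Nguyen, T.-T. Do, and G. Carneiro, "Towards the identifiability in noisy label learning: A multinomial mixture modelling approach," arXiv:2301.01405.

[8] B. Lovitz and F. Petrov, "A generalization of Kruskal's theorem on tensor decomposition," arXiv:2103.15633.

[9] S. L. Gordon, E. Jahn, B. Mazaheri, Y. Rabani, and L. J. Schulman, "Identification of mixtures of discrete product distributions in near-optimal sample and time complexity," arXiv:2309.13993.

[10] Y. Rabani, L. J. Schulman, and C. Swamy, "Learning mixtures of arbitrary distributions over large discrete domains," in *Proc. ITCS*, 2014.

[11] P. Heinrich and J. Kahn, "Strong identifiability and optimal minimax rates for finite mixture estimation," *Ann. Statist.*, vol. 46, 2018.

[12] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," *Ann. Statist.*, vol. 48, 2020.

[13] E. M. Harrell and J. Stubbe, "On trace identities and universal eigenvalue estimates for some partial differential operators," *Trans. Amer. Math. Soc.*, vol. 349, 1997.

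[14] G. Petridis, "New proofs of Plünnecke-type estimates for product sets in groups," *Combinatorica*, vol. 32, 2012.

[15] C. Lecouvey, "Plünnecke and Kneser type theorems for dimension estimates," *Combinatorica*, vol. 34, 2014.

[16] R. Renner, "Security of quantum key distribution," Ph.D. dissertation, ETH Zürich, 2005.

[17] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 65, 2002.

[18] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[19] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

[20] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*. Springer, 2001.
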